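# A Direct Proof That Proper Lumping Characterizes Cost Preservation in Positive Bilinear Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive bilinear system can be reduced by replacing disjoint groups of state variables with positively weighted sums. Jiménez-Pastor, Toller, Tribastone, Tschaikowski and Vandin showed that such an aggregation preserves the optimal values of all continuous costs in the aggregated state and the input exactly when it lumps both endpoints of the interval of control matrices. Their proof rescales the system and adapts arguments for uncertain Markov chains. We give a short, self-contained proof under the same hypotheses. Sufficiency follows from two interpolations between the endpoints, and necessity from one first-order expansion. The proof also clarifies the regularity of the reduced control that reproduces a given trajectory. This control can be chosen piecewise continuous, and with right limits if the aggregated initial state is strictly positive. An example shows that right limits may be unattainable otherwise, although the optimal values still agree.

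## I. Introduction

Concentrations, populations and probabilities cannot be negative, and their dynamics are therefore modelled by positive systems [1]. We consider systems $\partial_t x=A(t)x+Bu(t)$ in which both the input $u(t)$ and the matrix $A(t)\in[\underline A;\overline A]$ are controls. Since optimal control becomes expensive in high dimension, one would like to pass to fewer variables $y=Lx$ without changing the optimal values.

Jiménez-Pastor et al. [2] determined when this is possible for *proper* matrices $L$, whose rows are non-zero, non-negative and disjointly supported. The optimal values of all continuous costs that depend on the state only through $Lx$ are preserved if and only if $L$ lumps both $\underline A$ and $\overline A$. Their proof factors $L$ into a zero-one matrix and a diagonal matrix, and transports the system and the costs along the diagonal factor. It treats the zero-one case by adapting two propositions on uncertain Markov chains [3] and invoking a result on forward equivalence [4]. The input $u$ is handled by a second pass through the argument and by penalty terms in the costs.

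We prove the theorem without any of these steps. Write $\underline R,\overline R$ for the reduced bounds. If $L$ is a lumping, then for $x\ge0$ and all matrices $A,R$ within their bounds,

$$
\underline R\,Lx\le LAx\le\overline R\,Lx,
\qquad
L\underline A\le RL\le L\overline A .
$$

Interpolating in the first inequality turns an original control into a reduced one. Interpolating in the second does the reverse. For the converse, the lumping equations are the derivatives, at horizon zero, of the equalities between the optimal values of linear costs. Beyond this, we use only Picard iteration and Grönwall's inequality for linear differential equations.

The characterization is proved exactly as stated in [2], for all non-negative initial states and the same class of controls. One accompanying statement needs care. The reduced control that reproduces a given trajectory always exists, but Example 2 shows that it cannot always have the right limits that [2] requires of admissible controls.

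*Related work.* The theorem is due to [2], with [3] as its precursor for Markov chains, and we know of no other proof. Statement numbers from [2] refer to its arXiv version. We retain two ideas from those papers. Our reconstruction formula is that of [2, Proposition 4], written without rescaling. Testing with linear final costs over short horizons also appears in [2], where it is attributed to [3].

Row-by-row interpolation is the standard device behind the Oettli–Prager theorem of interval analysis [5], and the relation $LA=RL$ is the classical aggregation condition [6]. First-order expansions of extremal values are familiar for imprecise Markov chains [7], which have also been combined with lumping to obtain bounds [8]. A characterization of optimality preservation for additive controls is given in [9]. Our proof does not rely on any of these results.

## II. Preliminaries

*Notation.* Inequalities between vectors or matrices hold entry by entry, and $v>0$ means that every entry of $v$ is positive. We write $[\underline A;\overline A]=\{A\mid\underline A\le A\le\overline A\}$. The row space of $L$ is $\operatorname{rs}(L)$, the $r$-th unit vector is $e_r$, and the all-ones vector is $\mathbf 1$. For $L$ of full row rank, $L^+=L^T(LL^T)^{-1}$, so that $LL^+=I$. A square matrix is *Metzler* if its off-diagonal entries are non-negative.

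A function of $t\ge0$ is *piecewise continuous* if it has finitely many discontinuities in each bounded interval. A control is *admissible* if it is piecewise continuous, has right limits everywhere, and takes values in its prescribed set. Solutions of differential equations are absolutely continuous and satisfy the equation almost everywhere. For linear equations with bounded measurable coefficients, they exist and are unique.

**Definition 1** (Proper Matrix). A matrix $L\in\mathbb R_{\ge0}^{k\times n}$ is *proper* if the supports $H_1,\dots,H_k$ of its rows are non-empty and pairwise disjoint.

A proper matrix has rank $k$. The *blocks* $H_r$ need not cover $\{1,\dots,n\}$.

**Definition 2** (Constrained Lumping). A matrix $L$ of full row rank is a *lumping* of a square matrix $M$ if $\operatorname{rs}(LM)\subseteq\operatorname{rs}(L)$. It is a *constrained lumping* with respect to $O$ if also $\operatorname{rs}(O)\subseteq\operatorname{rs}(L)$.

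The first inclusion says that $LM=RL$ for some $R$. Multiplying by $L^+$ shows that this $R$ must be $LML^+$.

## III. Lumping Positive Control Systems

We recall the setting of [2].

**Definition 3** (Positive Controlled System). A *PCS* $([\underline A;\overline A],O,B,U)$ consists of Metzler matrices $\underline A\le\overline A$ in $\mathbb R^{n\times n}$, an output matrix $O\in\mathbb R^{l\times n}$, an input matrix $B\in\mathbb R_{\ge0}^{n\times m}$, and a compact set $U\subseteq\mathbb R_{\ge0}^m$ containing $0$. Given $x[0]\ge0$ and controls $A(\cdot)\in[\underline A;\overline A]$ and $u(\cdot)\in U$, its trajectory $x^{(A,u)}$ solves

$$
\partial_t x=A(t)x+Bu(t),\qquad x(0)=x[0],
$$

and its output is $Ox$.

**Definition 4** (Value Functions). For a horizon $\tau\ge0$, a continuous final cost $\Phi$ and a continuous running cost $\Psi$, let

$$
J_{(A,u)}(x[0],\tau)=\Phi\big(x^{(A,u)}(\tau),u(\tau)\big)+\int_0^\tau\Psi\big(t,x^{(A,u)}(t),u(t)\big)\,dt .
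$$

Its infimum and supremum over admissible $(A,u)$ are $V^{\inf}(x[0],\tau)$ and $V^{\sup}(x[0],\tau)$.

**Definition 5** (Reduced PCS and Proper Lumping). For a proper $L$, set $\underline R=L\underline AL^+$ and $\overline R=L\overline AL^+$. The *reduced PCS* is $([\underline R;\overline R],OL^+,LB,U)$, and its trajectories $y^{(R,u)}$ start at $y[0]=Lx[0]$. We call $L$ a *constrained proper lumping* of the PCS if it is a constrained lumping of both $\underline A$ and $\overline A$ with respect to $O$.

The reduced system is a PCS for every proper $L$. Indeed, $LL^T$ is diagonal with positive diagonal, so column $s$ of $L^+$ is non-negative and supported on $H_s$. Hence $\underline R\le\overline R$, and each off-diagonal entry of $\underline R$ is a non-negative combination of off-diagonal entries of $\underline A$.

By Section II, $L$ lumps both bounds if and only if

$$
L\underline A=\underline RL\quad\text{and}\quad L\overline A=\overline RL. \tag{1}
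$$

**Example 1.** Let $\underline A=0$, $U=[0,7]^2$ and

$$
\overline A=\begin{pmatrix}0&0&0\\0&0&0\\1&1&0\end{pmatrix},\qquad
B=\begin{pmatrix}1&0\\0&1\\0&0\end{pmatrix},\qquad
O=L=\begin{pmatrix}1&1&0\\0&0&1\end{pmatrix}.
$$

Then (1) holds. The reduced PCS is $\partial_ty_1=u_1+u_2$, $\partial_ty_2=R_{2,1}(t)y_1$, with $R_{2,1}(t)\in[0,1]$.

**Definition 6** (Preservation of Costs). The costs $\Phi,\Psi$ are *$L$-invariant* if they depend on $x$ only through $Lx$. The reduced costs are then $\hat\Phi(y,u)=\Phi(L^+y,u)$ and $\hat\Psi(t,y,u)=\Psi(t,L^+y,u)$. They define value functions $\hat V^{\inf},\hat V^{\sup}$ for the reduced PCS. We say that $L$ *preserves the costs* if

$$
V^{\inf}(x[0],\tau)=\hat V^{\inf}(Lx[0],\tau),\qquad
V^{\sup}(x[0],\tau)=\hat V^{\sup}(Lx[0],\tau) \tag{2}
$$

for all $x[0]\ge0$, all $\tau\ge0$ and all $L$-invariant costs.

## IV. Main Results

The following two statements are Theorems 1 and 2 of [2], with the regularity of the controls made explicit.

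**Theorem 1** (Cost Preservation). *A constrained proper lumping $L\in\mathbb R_{\ge0}^{k\times n}$ of a PCS preserves its costs. Moreover, the following hold for every $x[0]\ge0$ and every admissible $u$.*

1. *For every admissible $A(\cdot)\in[\underline A;\overline A]$, there is a piecewise continuous $R(\cdot)\in[\underline R;\overline R]$ with $Lx^{(A,u)}=y^{(R,u)}$. It has right limits at all but at most $k$ times, and it is admissible if $Lx[0]>0$.*
2. *For every admissible $R(\cdot)\in[\underline R;\overline R]$, there is an admissible $A(\cdot)\in[\underline A;\overline A]$ with $Lx^{(A,u)}=y^{(R,u)}$.*

**Theorem 2** (Cost Characterization). *If a proper matrix $L$ preserves the costs of a PCS and $\operatorname{rs}(O)\subseteq\operatorname{rs}(L)$, then it is a constrained proper lumping of that PCS.*

### A. Control projection and reconstruction

We now give the controls of Theorem 1 explicitly. All proofs are in the Appendix. Put $\Delta=\overline A-\underline A\ge0$ and $\hat\Delta=\overline R-\underline R\ge0$, so that (1) implies $L\Delta=\hat\Delta L$. With the convention $0/0=0$, real numbers $p,q$ satisfy

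$$
0\le p\le q\quad\Longrightarrow\quad p/q\in[0,1]\ \text{ and }\ (p/q)\,q=p. \tag{3}
$$

Each of the two constructions is one application of (3).

**Proposition 1** (Control Projection). *Let $L$ be proper and satisfy (1). For $A\in[\underline A;\overline A]$ and $x\ge0$, define*

$$
R=\underline R+\operatorname{diag}(\theta)\hat\Delta,
\qquad
\theta_r=\frac{\big(L(A-\underline A)x\big)_r}{(\hat\Delta Lx)_r}. \tag{4}
$$

*Then $R\in[\underline R;\overline R]$ and $RLx=LAx$.*

**Proposition 2** (Control Reconstruction). *Let $L$ be proper and satisfy (1). For $R\in[\underline R;\overline R]$, define*

$$
A_{i,j}=\underline A_{i,j}+\sigma_{r,j}\Delta_{i,j}\quad(i\in H_r),
\qquad
\sigma_{r,j}=\frac{\big((R-\underline R)L\big)_{r,j}}{(L\Delta)_{r,j}}, \tag{5}
$$

*and $A_{i,j}=\underline A_{i,j}$ if $i$ lies in no block. Then $A\in[\underline A;\overline A]$ and $LA=RL$.*

In particular, $L$ lumps the matrix $A$ of (5), and $R=LAL^+$. Formula (5) involves neither the state nor the input. It leaves $L$-invariant costs unchanged, so by Theorem 1 it turns optimal reduced controls into optimal original ones.

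### B. Regularity of the reduced control

If item 1 of Theorem 1 were to require an admissible $R$ for every $x[0]\ge0$, it would be false, even for constant $A$ and continuous $u$.

**Example 2.** In Example 1, take $x[0]=0$, and let $A$ have $A_{3,1}=1$ as its only non-zero entry. For $0<t\le1$, set

$$
u_1(t)=t(4+2\sin\ln t+\cos\ln t),\qquad
u_2(t)=t(4-2\sin\ln t-\cos\ln t).
$$

With $u(0)=0$ and $u(t)=u(1)$ for $t>1$, this input is continuous and takes values in $U$. On $(0,1]$,

$$
x_1=t^2(2+\sin\ln t),\qquad x_1+x_2=4t^2,\qquad \partial_tx_3=x_1 .
$$

Thus $Lx=y^{(R,u)}$ forces $R_{2,1}(t)=(2+\sin\ln t)/4$ for almost every $t\in(0,1]$. No such function has a right limit at $0$.

The first item of [2, Theorem 1] must therefore be read without requiring right limits of $R$ everywhere. The equalities (2) hold regardless, with admissible controls on both sides.

## V. Computation of Proper Lumpings

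The remaining theorem of [2] also has a short proof. Suppose $O\ne0$. Let $S$ be the smallest space of row vectors that contains $\operatorname{rs}(O)$ and is invariant under right multiplication by $\underline A$ and $\overline A$. In [2], the algorithm CLUE [10] is used to compute the basis of $S$ in reduced row echelon form. It suffices to test this one basis for properness.

**Theorem 3** ([2, Theorem 3]). *Let $L\in\mathbb R^{k\times n}$ be the basis of $S$ in reduced row echelon form. If the PCS has a constrained proper lumping with $k$ rows, then $L$ is proper.*

## VI. Conclusion

For proper aggregations of a PCS, the equivalence between lumping and cost preservation can be proved directly from the order structure. Positivity places each aggregated velocity between its two extremal values, and interpolation supplies the matching controls. Conversely, the extremal velocities are recovered from optimal values over short horizons. Weights, deleted variables and exogenous inputs need no separate treatment.

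## References

[1] L. Farina and S. Rinaldi, *Positive Linear Systems: Theory and Applications*. Wiley, 2000.

[2] A. Jiménez-Pastor, D. Toller, M. Tribastone, M. Tschaikowski, and A. Vandin, "Proper lumping for positive bilinear control systems," *IEEE Trans. Automat. Contr.*, vol. 69, no. 11, pp. 8120–8127, 2024. arXiv:2312.08831.

[3] L. Cardelli, R. Grosu, K. G. Larsen, M. Tribastone, M. Tschaikowski, and A. Vandin, "Algorithmic minimization of uncertain continuous-time Markov chains," *IEEE Trans. Automat. Contr.*, vol. 68, no. 11, pp. 6557–6572, 2023.

[4] L. Cardelli, M. Tribastone, M. Tschaikowski, and A. Vandin, "Maximal aggregation of polynomial dynamical systems," *Proc. Natl. Acad. Sci. USA*, vol. 114, no. 38, 2017.

[5] W. Oettli and W. Prager, "Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides," *Numer. Math.*, vol. 6, pp. 405–409, 1964.

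[6] M. Aoki, "Control of large-scale dynamic systems by aggregation," *IEEE Trans. Automat. Contr.*, vol. 13, no. 3, pp. 246–253, 1968.

[7] T. Krak, J. De Bock, and A. Siebes, "Imprecise continuous-time Markov chains," *Int. J. Approx. Reason.*, vol. 88, pp. 452–528, 2017.

[8] A. Erreygers and J. De Bock, "Computing inferences for large-scale continuous-time Markov chains by combining lumping with imprecision," arXiv:1804.01020, 2018.

[9] D. Toller, M. Tribastone, M. Tschaikowski, and A. Vandin, "Coarse-graining complex networks for control equivalence," arXiv:2312.07421, 2023.

[10] A. Ovchinnikov, I. Pérez Verona, G. Pogudin, and M. Tribastone, "CLUE: exact maximal reduction of kinetic models by constrained lumping of differential equations," *Bioinformatics*, vol. 37, 2021. arXiv:2004.11961.

## Appendix

**Proof of Proposition 1.** Since $L\ge0$ and $x\ge0$,

$$
0\le L(A-\underline A)x\le L\Delta x=\hat\Delta Lx .
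$$

By (3), each $\theta_r$ lies in $[0,1]$, so $R\in[\underline R;\overline R]$. By (1) and (3), $RLx=L\underline Ax+L(A-\underline A)x=LAx$. ∎

**Proof of Proposition 2.** Since $L\ge0$,

$$
0\le(R-\underline R)L\le\hat\Delta L=L\Delta .
$$

By (3), each $\sigma_{r,j}$ lies in $[0,1]$, so $A\in[\underline A;\overline A]$. Row $r$ of $L$ is supported on $H_r$, so $(LA)_{r,j}=(L\underline A)_{r,j}+\sigma_{r,j}(L\Delta)_{r,j}$. By (1) and (3), this equals $(RL)_{r,j}$. ∎

**Proof of Theorem 1.** We first recall why trajectories are non-negative. Choose $\kappa$ with $\underline A+\kappa I\ge0$. For any trajectory $x$, the function $w=e^{\kappa t}x$ solves $\partial_tw=(A+\kappa I)w+e^{\kappa t}Bu$. All data of this equation are non-negative, hence so are its Picard iterates, their limit $w$, and $\partial_tw$. Thus

$$
e^{\kappa t}x(t)\ \text{ is non-negative and non-decreasing.} \tag{6}
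$$

*Item 1.* Let $x=x^{(A,u)}$, and define $R(t)$ from $A(t)$ and $x(t)$ by (4). Then

$$
\partial_t(Lx)=LAx+LBu=R\,(Lx)+LBu, \tag{7}
$$

so $Lx=y^{(R,u)}$ by uniqueness.

The denominator $(\hat\Delta Lx(t))_r$ of $\theta_r$ is continuous, and by (6) it stays positive once it is positive. So there is $t_r\in[0,\infty]$ such that $\theta_r=0$ before $t_r$, while after $t_r$ it inherits continuity and right limits from $A$. This leaves at most $k$ exceptional times. If $Lx[0]>0$, then $Lx(t)>0$ for all $t$ by (6). Each denominator is then identically zero or everywhere positive, so $R$ is admissible.

*Item 2.* Define $A(t)$ from $R(t)$ by (5). The denominators in (5) are constants, so $A$ is admissible. Since $LA=RL$, equation (7) holds for $x=x^{(A,u)}$, and again $Lx=y^{(R,u)}$.

*Costs.* Since $L(L^+Lx)=Lx$, invariant costs satisfy $\Phi(x,u)=\hat\Phi(Lx,u)$ and $\Psi(t,x,u)=\hat\Psi(t,Lx,u)$. The controls paired in items 1 and 2 therefore have equal costs. If $x[0]>0$, then $Lx[0]>0$, both pairings produce admissible controls, and (2) follows.

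For general $x[0]\ge0$, apply this to $x[0]+\varepsilon\mathbf 1$ with $0<\varepsilon\le1$. By Grönwall's inequality, this change of initial state moves the trajectories of both systems by $\mathcal O(\varepsilon)$ on $[0,\tau]$ and keeps them in fixed compact sets, uniformly over all controls. The final and running costs are uniformly continuous on compact sets. Hence $J$ and its reduced counterpart converge uniformly in the controls as $\varepsilon\to0$, and (2) passes to the limit. ∎

**Proof of Theorem 2.** Consider any PCS, an initial state $\xi\ge0$, and the costs $\Psi=0$ and $\Phi(x,u)=c^Tx$ with $c\ge0$. The controls are bounded, so Grönwall's inequality gives $x(t)=\xi+\mathcal O(t)$ on $[0,1]$, uniformly over all controls. With the same uniformity, as $\tau\to0$,

$$
c^Tx(\tau)=c^T\xi+\int_0^\tau c^T\big(A(t)\xi+Bu(t)\big)\,dt+\mathcal O(\tau^2).
$$

The integrand is smallest for the constant controls $A=\underline A$, $u=0$. It is largest for $A=\overline A$ and $u$ a constant maximizer of $c^TBv$ over $v\in U$. Therefore

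$$
\begin{aligned}
V^{\inf}(\xi,\tau)&=c^T\xi+\tau\,c^T\underline A\xi+\mathcal O(\tau^2),\\
V^{\sup}(\xi,\tau)&=c^T\xi+\tau\Big(c^T\overline A\xi+\max_{v\in U}c^TBv\Big)+\mathcal O(\tau^2).
\end{aligned} \tag{8}
$$

The final cost $e_r^TLx$ is $L$-invariant, with reduced cost $e_r^Ty$. Apply (8) to the original PCS with $c^T=e_r^TL$, and to the reduced PCS with $c=e_r$ and initial state $L\xi$. In both cases the input term is $\max_{v\in U}e_r^TLBv$. Comparing the coefficients of $\tau$ in (2) gives

$$
e_r^TL\underline A\xi=e_r^T\underline RL\xi,
\qquad
e_r^TL\overline A\xi=e_r^T\overline RL\xi .
$$

Taking all $r$ and $\xi=e_1,\dots,e_n$ yields (1). Together with $\operatorname{rs}(O)\subseteq\operatorname{rs}(L)$, this is the claim. ∎

**Proof of Theorem 3.** Let $W$ be a constrained proper lumping with $k$ rows. Its row space contains $S$ and has the same dimension, so it equals $S$. Divide each row of $W$ by its first non-zero entry, and sort the rows by the position of that entry. The result is still proper, and it is in reduced row echelon form because the supports are disjoint. By uniqueness of that form, it equals $L$. ∎
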